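\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\RA}{\mathsf{RA}}

\title{Multiple Reach-Avoid Tasks with Nested Safe Regions or Announced
Arrivals: A Short Proof of the Corrected Cascade Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cascade of Hamilton-Jacobi value functions proposed by Chen, Li
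and Yin for multiple reach-avoid (MRA) tasks. Their main theorem states that
a task is feasible exactly when the last value computed is non-negative. As
work of Hirsch and coauthors shows, this is false without further hypotheses.
We give a short proof of a corrected theorem. A positive value always implies
feasibility. If the safe regions increase from stage to stage, or there is no
disturbance, then feasibility implies a non-negative value, and a
non-negative value is equivalent to feasibility within every positive
tolerance. The proof rests on one identity between feasible sets, which needs
neither near-optimal strategies nor regularity of value functions. For
arbitrary safe regions, the same argument gives the same conclusions in the
game where the controller must announce each arrival as it occurs. Two scalar
examples show that both directions of the uncorrected statement fail.
\end{abstract}

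\section{Introduction}

\subsection{Motivations}
Many missions of autonomous systems consist of several legs, each with its
own destination and its own constraints. Hamilton-Jacobi reachability solves
a single leg under disturbance \cite{fisac}. For several legs, Chen, Li and
Yin \cite{chen} work backwards from the last one, and make the value function
of each leg part of the target of the preceding leg. Let $W_1$ be the
function obtained at the end. Their main result \cite[Theorem~1]{chen} is
\begin{equation}\label{eq:claim}
W_1(x,0)\ge 0\iff\text{the MRA task is feasible from $x$ at time $0$.}
\end{equation}

Neither direction holds in the stated generality. The direction $\Leftarrow$
can fail when a later leg forbids states that an earlier leg allows
\cite{hsh}. The direction $\Rightarrow$ can fail where $W_1=0$, even for one
leg \cite{levelset}. We therefore do not prove \eqref{eq:claim} as printed.
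Our aim is to prove its corrected form as simply as possible.

\subsection{Our Results}
We allow the general nonlinear, time-varying dynamics of
\cite[Remark~2]{chen}. Call the safe regions \emph{nested} if each is
contained in the next.
\begin{itemize}
\item First, we prove that $W_1>0$ implies feasibility for every task. If the
safe regions are nested or there is no disturbance, feasibility implies
$W_1\ge0$ (Theorem~\ref{thm:main}). Both facts come from a recursion for the
feasible sets (Proposition~\ref{prop:sets}).
\item Under the same hypothesis, \eqref{eq:claim} holds once feasibility is
understood up to an arbitrarily small tolerance. It holds literally when
there is no disturbance and the velocity sets are convex
(Corollary~\ref{cor:zero}).
\item We then allow arbitrary safe regions together with disturbance. The two
implications, and the equivalence up to tolerance, hold for every task if the
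controller has to announce its arrivals (Theorem~\ref{thm:announced}).
\item Finally, we verify a counterexample to each direction of
\eqref{eq:claim}.
\end{itemize}

\subsection{Related Works}
The cascade is due to \cite{chen} and its disturbance-free conference version
\cite{chencdc}. Our concatenation of controls is the one used in
\cite{chen}. The converse argument in \cite[Proposition~1]{chen} has a gap:
it deduces that an intermediate state is feasible from one successful
continuation, although feasibility concerns all disturbance strategies.

The closest work, and the simplest valid proof known to us, is by Hirsch,
Sharpless and Herbert \cite[Theorem~1 and Corollary~1]{hsh}. They identified
the need for a monotonicity hypothesis. They proved that the cascade equals
the value of the MRA game when the functions defining the safe regions
increase pointwise from stage to stage. Their proof introduces a payoff for
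the composite task, reduces to bounded data and establishes continuity. It
then joins $\varepsilon$-optimal strategies at the first time the target
function reaches the reach-avoid value plus $2\varepsilon$.

We also switch strategies at a first hitting time, and that idea should be
credited to \cite{hsh}; joining strategies at a fixed time is classical
\cite{evans}. Our simplification is to run the induction on sets. At an
infeasible position, a strategy that defeats every control exists by
definition, and the switch can be made on the target itself. No composite
payoff, continuity argument or error estimate is then needed. The result is
an exact identity that includes boundary points and requires only the
regions, rather than their defining functions, to be ordered. The MRA value
formula of \cite{hsh} follows by shifting the level.

Related decompositions treat two objectives under disturbance \cite{dual},
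temporal logic without disturbance \cite{bellman}, and stochastic motion
planning \cite{esfahani}. The difficulty at level zero is analyzed in
\cite{levelset}, and winning up to an arbitrary tolerance is a convention
from qualitative differential games \cite{cardaliaguet}. Our announcements
are modeled on good-for-games automata \cite{henzinger}, whose
nondeterministic choices can be made without knowing the future.

\subsection{Organizations}
Sections~\ref{sec:pre} and~\ref{sec:problem} set up the game and the task.
The main proof is in Section~\ref{sec:value}. Section~\ref{sec:announced}
treats announced arrivals, Section~\ref{sec:cases} contains the
counterexamples, and Section~\ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:pre}
\textbf{Notations:} Fix a horizon $T>0$. A \emph{position} is a point
$z=(x,t)$ of $Z=\R^n\times[0,T]$. We abbreviate $\{z\in Z\mid h(z)\ge c\}$ to
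$\{h\ge c\}$, and similarly for other inequalities. The signal $a\oplus_s b$
equals $a$ before time $s$ and $b$ from time $s$ on.

\subsection{System and Trajectories}
The system is
\[
\dot x=\bar f(x,u,d,t),\qquad u\in\cU,\quad d\in\cD,
\]
where $\cU$ and $\cD$ are non-empty compact subsets of Euclidean spaces, and
$\bar f$ is bounded, uniformly continuous, and Lipschitz in $x$. It is
\emph{disturbance-free} if $\cD$ is a single point.

Let $\mathbb U_t$ and $\mathbb D_t$ be the sets of measurable controls and
disturbances on $[t,T]$. A \emph{strategy} is a map
$\gamma:\mathbb U_t\to\mathbb D_t$ that is non-anticipative: for each $s$, if
$\bu=\bv$ a.e.\ on $[t,s]$, then $\gamma[\bu]=\gamma[\bv]$ a.e.\ on $[t,s]$.
The set of strategies is $\Gamma_t$.

The \emph{play} of $\bu$ against $\gamma$ from $z=(x,t)$ is the path
$\xi_z^{\bu,\gamma}:[t,T]\to Z$, $s\mapsto(x(s),s)$, where $x(\cdot)$ is the
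solution with $x(t)=x$ and inputs $\bu,\gamma[\bu]$. Uniqueness of solutions
gives two facts that we use freely. Against a given strategy, controls that
agree a.e.\ on $[t,s]$ have the same play on $[t,s]$. Also, the part of a
play $\xi$ on $[s,T]$ is the solution from $\xi(s)$ under the restricted
inputs.

\subsection{Time-Varying Reachability}
For arbitrary sets $\cT,\cG\subseteq Z$ and functions $r,q:Z\to\R$, define
\begin{align}
\RA(\cT,\cG)&=\bigl\{z\mid \forall\gamma\in\Gamma_t\ \exists\bu\in\mathbb U_t\
\exists s\in[t,T]:\ \xi(s)\in\cT,\ \xi([t,s])\subseteq\cG\bigr\},\nonumber\\
V[r,q](z)&=\inf_{\gamma\in\Gamma_t}\ \sup_{\bu\in\mathbb U_t}\ \sup_{s\in[t,T]}
\min\Bigl\{r(\xi(s)),\ \inf_{s'\in[t,s]}q(\xi(s'))\Bigr\},\label{eq:V}
\end{align}
where $z=(x,t)$ and $\xi=\xi_z^{\bu,\gamma}$. By \cite[Theorem~1]{fisac},
with signs reversed, for Lipschitz $r,q$ the function $V=V[r,q]$ is the
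unique viscosity solution of
\[
\min\Bigl\{\max\bigl\{\partial_tV+\max_{u\in\cU}\min_{d\in\cD}
\nabla_xV\cdot\bar f,\ r-V\bigr\},\ q-V\Bigr\}=0
\]
with $V=\min\{r,q\}$ at time $T$. The usual Gronwall estimate shows that $V$
is again Lipschitz, so this result can be applied repeatedly. As in
\cite{chen}, it identifies the computed viscosity solutions with the values
\eqref{eq:V}. Our proofs use only \eqref{eq:V}.

\section{Problem Formulation}\label{sec:problem}
An MRA task consists of targets $\cT_1,\dots,\cT_N\subseteq Z$ and safe
regions $\cG_1,\dots,\cG_N\subseteq Z$. The following assumption from
\cite{chen} is in force throughout.

\begin{assumption}\label{ass:level}
For each $i$, we have $\cT_i=\{h_{\cT_i}\ge0\}$ and
$\cG_i=\{h_{\cG_i}\ge0\}$ for given Lipschitz functions
$h_{\cT_i},h_{\cG_i}:Z\to\R$.
\end{assumption}

Let $\Psi_i$ be the task made of stages $i,\dots,N$. A \emph{schedule} for
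$\Psi_i$ from time $t$ is a tuple $\tau=(\tau_i,\dots,\tau_N)$ with
$t\le\tau_i\le\dots\le\tau_N\le T$; put $\tau_{i-1}=t$. A play $\xi$
\emph{meets} $\tau$ if
\[
\xi(\tau_j)\in\cT_j\quad\text{and}\quad
\xi([\tau_{j-1},\tau_j])\subseteq\cG_j\qquad(j=i,\dots,N).
\]
We write $\xi\models\Psi_i$ if $\xi$ meets some schedule. Every play
satisfies the empty task $\Psi_{N+1}$. Thus $\xi\models\Psi_i$ if and only
if, for some $s\in[t,T]$,
\begin{equation}\label{eq:split}
\xi([t,s])\subseteq\cG_i,\qquad \xi(s)\in\cT_i,\qquad
\xi|_{[s,T]}\models\Psi_{i+1}.
\end{equation}
The feasible sets are
\[
F_i=\bigl\{z=(x,t)\mid\forall\gamma\in\Gamma_t\ \exists\bu\in\mathbb U_t:\
\xi_z^{\bu,\gamma}\models\Psi_i\bigr\},
\]
and the cascade is defined for $i=N,\dots,1$ by
\[
W_{N+1}=+\infty,\qquad r_i=\min\{h_{\cT_i},W_{i+1}\},\qquad
W_i=V[r_i,h_{\cG_i}].
\]
In the notation of \cite{chen}, $W_i$ is $h_{\RA}^{\Phi_{N-i+1}}$ and
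$\{x\mid(x,0)\in F_1\}$ is $\mathsf{MRA}(0,T,\mathbb T,\mathbb G)$.

\begin{problem}
Relate the feasible set $F_1$ to the sign of $W_1$.
\end{problem}

\section{Value Function Computation}\label{sec:value}
The next assumption is absent from \cite{chen}. We use it only where we say
so.

\begin{assumption}\label{ass:nested}
Either $\cG_1\subseteq\dots\subseteq\cG_N$, or the system is
disturbance-free.
\end{assumption}

We first compare sets and values for one stage, then prove a recursion for
the feasible sets, and finally combine the two by induction.

\begin{lemma}\label{lem:one}
Let $r,q:Z\to\R$, $\cT\subseteq Z$ and $\cG=\{q\ge0\}$.
\begin{itemize}
\item[(a)] If $\{r>0\}\subseteq\cT$, then
$\{V[r,q]>0\}\subseteq\RA(\cT,\cG)$.
\item[(b)] If $\cT\subseteq\{r\ge0\}$, then
$\RA(\cT,\cG)\subseteq\{V[r,q]\ge0\}$.
\end{itemize}
\end{lemma}
\begin{proof}
If $V[r,q](z)>0$, then for every $\gamma$ some $\bu$ and $s$ make the minimum
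in \eqref{eq:V} positive, which gives (a). In (b), if $z\in\RA(\cT,\cG)$,
then for every $\gamma$ some $\bu$ and $s$ make that minimum non-negative.
\end{proof}

\begin{proposition}\label{prop:sets}
For every task and every $i\le N$,
\begin{equation}\label{eq:sets}
F_i\supseteq\RA(\cT_i\cap F_{i+1},\cG_i).
\end{equation}
Under Assumption~\ref{ass:nested}, the two sets are equal.
\end{proposition}
\begin{proof}
$(\supseteq)$ Let $z=(x,t)$ belong to the right side and let
$\gamma\in\Gamma_t$. Against $\gamma$, some $\bu$ stays in $\cG_i$ up to a
time $s$ at which its position $w$ lies in $\cT_i\cap F_{i+1}$. The map
$\bv\mapsto\gamma[\bu\oplus_s\bv]|_{[s,T]}$ belongs to $\Gamma_s$, so some
$\bv$ satisfies $\Psi_{i+1}$ against it from $w$. By \eqref{eq:split},
$\bu\oplus_s\bv$ satisfies $\Psi_i$ against $\gamma$.

$(\subseteq)$ If $i=N$, this is the definition. In a disturbance-free system
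there is only one strategy, so \eqref{eq:split} already gives
$\xi(s)\in F_{i+1}$. Suppose then that $\cG_i\subseteq\cG_{i+1}$. In this
case a play satisfying $\Psi_i$ satisfies \eqref{eq:split} at its
\emph{first} visit to the closed set $\cT_i$, because the stretch between
that visit and $s$ lies in $\cG_{i+1}$.

For each position $w=(y,s)\notin F_{i+1}$, choose $\beta_w\in\Gamma_s$
against which no control satisfies $\Psi_{i+1}$ from $w$. For $w\in F_{i+1}$,
choose any $\beta_w\in\Gamma_s$. Let $z=(x,t)\in F_i$ and
$\alpha\in\Gamma_t$. Given $\bu$, let $\sigma$ be the first time that
$\xi_z^{\bu,\alpha}$ visits $\cT_i$, or $T$ if it never does, and set
\begin{equation}\label{eq:switch}
\gamma[\bu]=\alpha[\bu]\oplus_\sigma\beta_w\bigl[\bu|_{[\sigma,T]}\bigr],
\qquad w=\xi_z^{\bu,\alpha}(\sigma).
\end{equation}
Two controls that agree a.e.\ on $[t,s]$ have the same play against $\alpha$
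there. So either both have $\sigma\ge s$, or they have the same $\sigma<s$
and the same $w$. In both cases their images under $\gamma$ agree a.e.\ on
$[t,s]$. Hence $\gamma\in\Gamma_t$.

Since $z\in F_i$, some $\bu$ satisfies $\Psi_i$ against $\gamma$. Its play
visits $\cT_i$ and equals $\xi_z^{\bu,\alpha}$ on $[t,\sigma]$, so its first
visit is at $\sigma$, and \eqref{eq:split} holds with $s=\sigma$. The rest of
the play is a play against $\beta_w$ that satisfies $\Psi_{i+1}$, which
forces $w\in F_{i+1}$. Thus, against the arbitrary strategy $\alpha$, the
control $\bu$ reaches $\cT_i\cap F_{i+1}$ within $\cG_i$.
\end{proof}

\begin{theorem}\label{thm:main}
For every task, $\{W_1>0\}\subseteq F_1$. Under Assumption~\ref{ass:nested},
\[
\{W_1>0\}\subseteq F_1\subseteq\{W_1\ge0\}.
\]
\end{theorem}
\begin{proof}
We use downward induction from the index $N+1$, for which all three sets
equal $Z$. If $\{W_{i+1}>0\}\subseteq F_{i+1}$, then
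$\{r_i>0\}\subseteq\cT_i\cap F_{i+1}$, so Lemma~\ref{lem:one}(a) and
\eqref{eq:sets} give $\{W_i>0\}\subseteq F_i$. If
$F_{i+1}\subseteq\{W_{i+1}\ge0\}$, then
$\cT_i\cap F_{i+1}\subseteq\{r_i\ge0\}$, so Lemma~\ref{lem:one}(b) and
equality in \eqref{eq:sets} give $F_i\subseteq\{W_i\ge0\}$.
\end{proof}

\begin{remark}
The choice $w\mapsto\beta_w$ need not be measurable, since each $\gamma[\bu]$
in \eqref{eq:switch} joins just two measurable signals. We also never need
$F_{i+1}$ to be closed.
\end{remark}

\begin{remark}
Each case study in \cite{chen} has no disturbance or a single safe region, as
Assumption~\ref{ass:nested} requires. That assumption is used only to obtain
equality in \eqref{eq:sets}. Equality is also immediate from
\eqref{eq:split} when $\cT_i\subseteq F_{i+1}$, which holds by construction
for the tasks built from temporal logic formulas in \cite[Section~6]{chen}.
\end{remark}

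It remains to interpret the level $W_1=0$. For $c\in\R$, let $\Psi_1^c$ be
the task with regions $\{h_{\cT_i}\ge c\}$ and $\{h_{\cG_i}\ge c\}$, and let
$F_1^c$ be its feasible set. A negative $c$ grants a tolerance and a positive
$c$ demands a margin. The \emph{robustness} of a play is
$\rho(\xi)=\sup\{c\mid\xi\models\Psi_1^c\}$. Part (a) below is the MRA value
formula of \cite{hsh}.

\begin{corollary}\label{cor:zero}
Let $z\in Z$.
\begin{itemize}
\item[(a)] If $h_{\cG_1}\le\dots\le h_{\cG_N}$ or the system is
disturbance-free, then
$W_1(z)=\inf_\gamma\sup_{\bu}\rho(\xi_z^{\bu,\gamma})$.
\item[(b)] Under Assumption~\ref{ass:nested}, $W_1(z)\ge0$ if and only if
$z\in F_1^c$ for every $c<0$.
\item[(c)] If the system is disturbance-free and all sets
$\bar f(x,\cU,d,t)$ are convex, then $W_1(z)\ge0$ if and only if $z\in F_1$.
\end{itemize}
\end{corollary}
\begin{proof}
Subtracting $c$ from all the defining functions subtracts $c$ from $W_1$.
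Theorem~\ref{thm:main} therefore gives
\begin{equation}\label{eq:levels}
W_1(z)>c\ \Longrightarrow\ z\in F_1^c\ \Longrightarrow\ W_1(z)\ge c
\qquad(c\in\R),
\end{equation}
the first implication for every task and the second under the hypothesis of
(a).

(a) By definition, $\inf_\gamma\sup_{\bu}\rho$ satisfies \eqref{eq:levels} in
place of $W_1(z)$. So both numbers equal $\sup\{c\mid z\in F_1^c\}$.

(b) By \eqref{eq:levels}, only the ``if'' direction for nested regions
remains. Put $q_i=\min_{j\ge i}h_{\cG_j}$. Then $q_1\le\dots\le q_N$,
$q_i\le h_{\cG_i}$ and $\{q_i\ge0\}=\cG_i$. Fix $c<0$ and a compact set $C$
containing all plays from $z$. Each $h_{\cG_i}$ is negative on the compact
set $C\cap\{q_i\le c\}$. Hence there is $c'\in(c,0)$ such that, on $C$,
$h_{\cG_i}\ge c'$ implies $q_i\ge c$ for all $i$. Since $z\in F_1^{c'}$, the
task with $q_i$ in place of $h_{\cG_i}$ is feasible from $z$ at level $c$.
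Its cascade value at $z$ is at least $c$ by \eqref{eq:levels}, and at most
$W_1(z)$ because \eqref{eq:V} is monotone in $r$ and $q$. Let $c\uparrow0$.

(c) The ``if'' direction is in Theorem~\ref{thm:main}. If $W_1(z)\ge0$, then
for each $k\ge1$ some play from $z$ meets a schedule for $\Psi_1^{-1/k}$. By
Filippov's theorem \cite{filippov}, under our standing assumptions and
convexity of the velocity sets, the plays from $z$ form a compact set in the
uniform norm. Along a subsequence, both the plays and the schedules converge.
By continuity of the defining functions, the limit play meets the limit
schedule for $\Psi_1$.
\end{proof}

\section{Application to Arbitrary Safe Regions}\label{sec:announced}
The definition of $F_i$ lets the schedule be chosen after the whole play is
known. A controller that changes stage online, such as Algorithm~1 of
\cite{chen}, commits to each arrival when it occurs. We now show that the
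cascade describes this second situation for every task.

\begin{definition}[Announced Arrivals]
A \emph{move} for $\Psi_i$ from time $t$ is a pair $(\bu,\tau)$ of a control
and a schedule. Two moves $(\bu,\tau)$ and $(\bv,\tau')$ \emph{agree up to}
$s$ if $\bu=\bv$ a.e.\ on $[t,s]$ and $\min\{\tau_j,s\}=\min\{\tau'_j,s\}$
for all $j$. An \emph{informed strategy} maps moves to $\mathbb D_t$ so that,
for each $s$, moves agreeing up to $s$ have images that agree a.e.\ on
$[t,s]$. A move $(\bu,\tau)$ \emph{wins} if the resulting play meets $\tau$.
We denote by $\hat F_i$ the set of positions from which every informed
strategy admits a winning move. In particular, $\hat F_{N+1}=Z$. The
corresponding set for $\Psi_1^c$ is $\hat F_1^c$.
\end{definition}

\begin{theorem}\label{thm:announced}
For every task, with or without Assumption~\ref{ass:nested}, we have
$\hat F_i=\RA(\cT_i\cap\hat F_{i+1},\cG_i)$ for $i\le N$. Consequently,
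\[
\{W_1>0\}\subseteq\hat F_1\subseteq\{W_1\ge0\}=\bigcap_{c<0}\hat F_1^c .
\]
\end{theorem}
\begin{proof}
$(\supseteq)$ Let $z\in\RA(\cT_i\cap\hat F_{i+1},\cG_i)$ and let $\gamma$ be
informed. Against the ordinary strategy $\bu\mapsto\gamma[\bu,(T,\dots,T)]$,
some $\bu$ stays in $\cG_i$ up to a time $s$ at which its position $w$ lies
in $\cT_i\cap\hat F_{i+1}$. The map
\[
(\bv,\tau)\mapsto\gamma[\bu\oplus_s\bv,(s,\tau)]\big|_{[s,T]}
\]
is an informed strategy for $\Psi_{i+1}$, so some $(\bv,\tau)$ wins against
it from $w$. The move $(\bu\oplus_s\bv,(s,\tau))$ agrees with
$(\bu,(T,\dots,T))$ up to $s$. It therefore follows the same path to $w$, and
wins against $\gamma$.

$(\subseteq)$ For each position $w$, choose an informed strategy $\beta_w$
for $\Psi_{i+1}$ that defeats every move from $w$ if $w\notin\hat F_{i+1}$.
Given $z=(x,t)\in\hat F_i$ and $\alpha\in\Gamma_t$, switch at the announced
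time:
\[
\gamma[\bu,(\sigma,\tau)]=\alpha[\bu]\oplus_\sigma
\beta_w\bigl[\bu|_{[\sigma,T]},\tau\bigr],
\qquad w=\xi_z^{\bu,\alpha}(\sigma).
\]
Two moves that agree up to $s$ either both have $\sigma\ge s$, or have the
same $\sigma<s$ and the same $w$. So $\gamma$ is informed, and some move
$(\bu,(\sigma,\tau))$ wins against it. Then
$\xi_z^{\bu,\alpha}([t,\sigma])\subseteq\cG_i$ and $w\in\cT_i$. The rest of
the move wins against $\beta_w$, so $w\in\hat F_{i+1}$, as required.

The induction in Theorem~\ref{thm:main} now gives the two inclusions for
$\hat F_1$. Shifting the level gives \eqref{eq:levels} with $\hat F_1^c$ in
place of $F_1^c$, and hence the last equality.
\end{proof}

Comparing the two recursions shows that $\hat F_1=F_1$ under
Assumption~\ref{ass:nested}.

\section{Case Studies}\label{sec:cases}
Both examples use the scalar system $\dot x=u+d$ with $\cD=[-1,1]$, start
from $z=(0,0)$, and satisfy all hypotheses of \cite[Theorem~1]{chen}. They
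are variants of \cite[Counter-Example~1]{hsh} and
\cite[Section~IV-B]{levelset}, respectively.

\subsection{A Feasible Task with Negative Value}
Let $\cU=\{0\}$, $T=12$, $N=2$ and
\[
h_{\cT_1}=|t-6|-5,\quad h_{\cG_1}=x+5,\quad
h_{\cT_2}=t-11,\quad h_{\cG_2}=\max\{5-x,\ t-11\}.
\]
A play needs more than $12$ time units to visit both $\{x<-4\}$ and
$\{x>4\}$. If it avoids the first set, it meets the schedule $(12,12)$. If it
avoids the second, it meets $(0,12)$. So $z\in F_1$, even with margin $1$.

Now let $d\equiv-1$, so that the position at time $s$ is $(-s,s)$. At this
position, $h_{\cG_1}\le-1$ if $s\ge6$, and $h_{\cT_1}\le-1$ if $2\le s\le6$.
If $s\le2$, then $W_2(-s,s)\le-1$. Indeed, $h_{\cT_2}\le-1$ up to time $10$,
and the disturbance $d\equiv1$ from $(-s,s)$ gives $x(10)\ge6$, where
$h_{\cG_2}=-1$. Hence $W_1(z)\le-1$.

Thus $\Leftarrow$ in \eqref{eq:claim} fails, and Assumption~\ref{ass:nested}
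cannot be dropped from Theorem~\ref{thm:main} or
Corollary~\ref{cor:zero}(b). Every play has a valid schedule here, but that
schedule can only be chosen in hindsight.

\subsection{An Infeasible Task with Value Zero}
Let $\cU=[-1,1]$, $T=1$, $N=1$, $h_{\cT_1}=t-1$ and $h_{\cG_1}=-|x|$. The
task is to keep $x\equiv0$. Let $\gamma[\bu](s)$ be $1$ when $\bu(s)\ge0$ and
$-1$ otherwise. This strategy forces $|\dot x|\ge1$ a.e., so $z\notin F_1$.

On the other hand, fix any strategy and an integer $m\ge1$. On the successive
intervals $[k/m,(k+1)/m)$, take $u=-1$ if $x(k/m)\ge0$ and $u=1$ otherwise.
Non-anticipativity makes this recursive definition valid. The velocity lies
in $[-2,0]$ in the first case and in $[0,2]$ in the second, so $|x|\le2/m$
throughout. Taking $s=1$ in \eqref{eq:V} gives $W_1(z)\ge-2/m$ for all $m$.
Since $h_{\cG_1}\le0$, we get $W_1(z)=0$.

Thus $\Rightarrow$ in \eqref{eq:claim} fails, and the tolerance in
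Corollary~\ref{cor:zero}(b) cannot be dropped.

\section{Conclusion}\label{sec:conclusion}
The equivalence \eqref{eq:claim} is false in general. For nested safe
regions, or without disturbance, it holds up to an arbitrarily small
tolerance, and it follows from one identity between feasible sets. That
identity takes one concatenation of controls and one switch of strategies.
For arbitrary safe regions, the same two steps show that the cascade solves,
up to the same tolerance, the game in which arrivals are announced.

\end{document}
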